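# Linear Convergence of an Inexact Proximal Decomposition Algorithm: A Counterexample, and a Short Proof under an Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Chen–Teboulle decomposition method for separable convex minimization in Hilbert spaces, with sub-problems solved by hybrid extra-gradient steps. A 2016 paper asserts a linear rate whenever the inverse sub-differentials of both objective functions are Lipschitz continuous at zero. We show that this is false, even for strongly convex functions of one variable and exact sub-problem solutions. We then give a short proof of a corrected theorem: under explicit restrictions on the step sizes and tolerances, an error bound for the optimality system gives a linear rate. We also give conditions on each function separately that imply this bound.

## 1. INTRODUCTION

Let $X,Z$ be real Hilbert spaces, let $f$ and $g$ be closed proper convex functions on $X$ and $Z$, and let $A:X\to Z$ be linear and continuous. Consider

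$$\min\{f(x)+g(z): Ax=z\}.\tag{P}$$

The saddle points of the augmented Lagrangian

$$f(x)+g(z)+\langle y,Ax-z\rangle+\tfrac{\lambda}{2}\|Ax-z\|^2$$

are the zeros of the operator

$$M(x,z,y)=(\partial f(x)+A^*y,\ \partial g(z)-y,\ z-Ax),$$

that is, the solutions of

$$-A^*y\in\partial f(x),\qquad y\in\partial g(z),\qquad Ax=z.\tag{S}$$

We write $\Omega$ for the solution set of (S), and $d(w)$ for the distance from $w=(x,z,y)$ to $\Omega$ in the product Hilbert norm.

Following Rockafellar [2], a set-valued map $T$ is *Lipschitz continuous at* $s^*$ if $T(s^*)=\{t^*\}$ and there are $a,\tau>0$ such that

$$\|t-t^*\|\le a\|s-s^*\|\quad\text{whenever } t\in T(s),\ \|s-s^*\|\le\tau .$$

Rockafellar's proximal method of multipliers [3] solves (S), but its sub-problems couple $x$ and $z$. Chen and Teboulle [4] separated them by predicting the multiplier. In finite dimensions they obtained a linear rate when $M^{-1}$ is Lipschitz continuous at zero.

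The paper [1] combines their method with the relative error test of Solodov and Svaiter [5]. Its main result, Theorem 3, asserts a linear rate when $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are Lipschitz continuous at zero, (S) is solvable, and the steps are suitably bounded.

**That theorem is false, so it cannot be proved at full strength.** Theorem 4 below is a counterexample. We prove its conclusion instead under the parameter restrictions (H) of Section 2 and the following error bound:

> **(E)** For each $R>0$ there is $a_R>0$ such that $d(w)\le a_R\|m\|$ whenever $m\in M(w)$ and $d(w)\le R$.

The Chen–Teboulle hypothesis implies (E), with $a_R=\max(a,R/\tau)$. Like Luque's condition [6], (E) allows several solutions. It is also necessary for a uniform linear rate (Remark 1). Theorem 5 gives a repair close to the statement in [1]: it suffices that $(\partial f)^{-1}$ and $\partial g$ itself be Lipschitz continuous at the points determined by a solution.

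The closest earlier work is that of Solodov [7], who placed the Chen–Teboulle method in the hybrid proximal framework. Our first estimate uses his viewpoint and the basic inequality of [5]. Becker [8] and Ma [9] give short analyses of the exact, constant-step method by reducing it to other convergence theorems. Linear rates for general hybrid methods under error bounds are known [5, 10, 11], and we claim no novelty for that principle.

The simplification here is that boundedness, weak convergence and the rate all follow from one computation and one use of the proximal map. We do not compare the iterates with exact sub-problem solutions, as [1] does, or with the resolvent of the whole operator, as [5, 10] do. We use no lemma of [1] or [4] and no general convergence theorem.

The displayed formulas were missing from our copy of [1], so Algorithm 1 is reconstructed from its prose and from [4, 5]. We treat both natural forms of the multiplier update. Our restrictions on the tolerances may be stronger than those of [1]. The counterexample does not depend on these choices: it solves the sub-problems exactly and allows any steps bounded above and away from zero.

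## 2. The Main Results

We use the following textbook facts [12]. If $\varphi$ is closed, proper and convex, then $\partial\varphi$ is maximal monotone and $(\partial\varphi)^{-1}=\partial\varphi^*$, where $\varphi^*$ is the conjugate. For $\lambda>0$, the map $\operatorname{prox}_{\lambda\varphi}=(I+\lambda\partial\varphi)^{-1}$ is everywhere defined and nonexpansive. The operator $M$ is maximal monotone, being a sub-differential plus a continuous skew linear operator.

The $\varepsilon$-enlargement of a monotone operator $T$ is

$$T^\varepsilon(t)=\{s:\ \langle s-s',t-t'\rangle\ge-\varepsilon\ \text{ for all } t' \text{ and all } s'\in T(t')\}.$$

### Algorithm 1

Given $w^k=(x^k,z^k,y^k)$, a step $\lambda_k>0$ and a tolerance $\sigma_k\in[0,1)$:

**Step 1.** Set $p^k=y^k+\lambda_k(Ax^k-z^k)$.

**Step 2.** Find $\xi^k\in(\partial f)^{\varepsilon_k'}(\tilde x^k)$ and $\zeta^k\in(\partial g)^{\varepsilon_k''}(\tilde z^k)$, with $\varepsilon_k',\varepsilon_k''\ge0$, such that

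$$x^{k+1}=x^k-\lambda_k(\xi^k+A^*p^k),\qquad z^{k+1}=z^k-\lambda_k(\zeta^k-p^k)$$

satisfy

$$\|x^{k+1}-\tilde x^k\|^2+2\lambda_k\varepsilon_k'\le\sigma_k^2\|\tilde x^k-x^k\|^2,$$

$$\|z^{k+1}-\tilde z^k\|^2+2\lambda_k\varepsilon_k''\le\sigma_k^2\|\tilde z^k-z^k\|^2 .$$

**Step 3.** Update the multiplier by one of the rules

$$\text{(a)}\ \ y^{k+1}=y^k+\lambda_k(A\tilde x^k-\tilde z^k),\qquad \text{(b)}\ \ y^{k+1}=y^k+\lambda_k(Ax^{k+1}-z^{k+1}).$$

Exact proximal steps have $\varepsilon_k'=\varepsilon_k''=0$ and $(\tilde x^k,\tilde z^k)=(x^{k+1},z^{k+1})$, so they pass the test for every tolerance. With them, both rules give the method of [4].

Put $\eta_k=0$ under rule (a) and $\eta_k=\sigma_k$ under rule (b). Our assumption is that, for some $\alpha,\delta>0$ and all $k$,

$$\Omega\ne\emptyset,\qquad \lambda_k\ge\alpha,\qquad \sigma_k^2+\lambda_k^2(1+\|A\|^2)\le1-2\delta,\qquad \sum_k\eta_k^2<\infty.\tag{H}$$

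This admits the whole step range $\alpha\le\lambda_k\le 1/(2\max(\|A\|,1))$ of [4], provided that $\sup\sigma_k<1/\sqrt2$ and, under rule (b), $\sum\sigma_k^2<\infty$.

To treat both sub-problems at once, put

$$u=(x,z),\quad h(u)=f(x)+g(z),\quad Bu=Ax-z,\quad v^k=(\xi^k,\zeta^k),\quad \varepsilon_k=\varepsilon_k'+\varepsilon_k''.$$

Then $M(u,y)=(\partial h(u)+B^*y,\,-Bu)$ and $\|B\|^2\le1+\|A\|^2$. In particular, (H) gives $\lambda_k\|B\|\le1$. Adding the two parts of Step 2 yields $v^k\in(\partial h)^{\varepsilon_k}(\tilde u^k)$ and

$$u^{k+1}=u^k-\lambda_k(v^k+B^*p^k),\qquad \|u^{k+1}-\tilde u^k\|^2+2\lambda_k\varepsilon_k\le\sigma_k^2\|\tilde u^k-u^k\|^2.\tag{2.1}$$

Finally, let $\tilde w^k=(\tilde u^k,p^k)$ and $r_k=\|\tilde w^k-w^k\|$.

### Theorem 1

*Assume (H). For every $k$:*

*(i) $\|w^{k+1}-w^k\|\le3r_k$, and for all $w^*\in\Omega$,*

$$\|w^{k+1}-w^*\|^2\le(1+\eta_k^2/\delta)\,\big(\|w^k-w^*\|^2-\delta r_k^2\big).\tag{2.2}$$

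*(ii) There are $\bar w^k$ and $m^k\in M(\bar w^k)$ with $\|\bar w^k-w^k\|\le2r_k$ and $\|m^k\|\le4r_k/\alpha$.*

**Proof.** We drop the index $k$.

(i) Let $\hat w=w-\lambda(v+B^*p,\,-B\tilde u)$, which is the next iterate under rule (a). Then $\hat w-\tilde w=(u^{k+1}-\tilde u,\ \lambda B(\tilde u-u))$, so (2.1) and (H) give

$$\|\hat w-\tilde w\|^2+2\lambda\varepsilon\le(1-2\delta)r^2.\tag{2.3}$$

In particular, $\|\hat w-w\|\le2r$. Since $Bu^*=0$ and $-B^*y^*\in\partial h(u^*)$,

$$\langle w-\hat w,\tilde w-w^*\rangle=\lambda\langle v+B^*y^*,\tilde u-u^*\rangle\ge-\lambda\varepsilon .$$

Therefore

$$\begin{aligned}\|\hat w-w^*\|^2&=\|w-w^*\|^2-r^2+\|\hat w-\tilde w\|^2-2\langle w-\hat w,\tilde w-w^*\rangle\\&\le\|w-w^*\|^2-2\delta r^2 .\end{aligned}$$

Under rule (b), $w^{k+1}-\hat w=(0,\lambda B(u^{k+1}-\tilde u))$. So under either rule $\|w^{k+1}-\hat w\|\le\eta r$, and $\|w^{k+1}-w\|\le3r$. Now (2.2) follows from the Cauchy–Schwarz inequality

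$$(\|\hat w-w^*\|+\eta r)^2\le(1+\eta^2/\delta)\,(\|\hat w-w^*\|^2+\delta r^2).$$

(ii) We use the Brøndsted–Rockafellar argument for enlargements (compare [13]). Let $\bar u=\operatorname{prox}_{\lambda h}(\tilde u+\lambda v)$ and $e=\tilde u-\bar u$, so that $v+e/\lambda\in\partial h(\bar u)$. Testing $v\in(\partial h)^\varepsilon(\tilde u)$ against this pair gives $\|e\|^2\le\lambda\varepsilon$. Hence $\|e\|\le r$ by (2.3). Take

$$\bar w=(\bar u,p),\qquad m=(v+e/\lambda+B^*p,\,-B\bar u)\in M(\bar w).$$

Then $\|\bar w-w\|\le2r$, and $\lambda m=(w-\hat w)+(e,\lambda Be)$ has norm at most $4r$. ∎

### Theorem 2

*Under (H), the sequence $(w^k)$ is bounded and converges weakly to a solution of (S).*

**Proof.** The products $P_k=\prod_{j<k}(1+\eta_j^2/\delta)$ are nondecreasing and have a finite limit $P$. By (2.2), for each $w^*\in\Omega$,

$$\frac{\|w^{k+1}-w^*\|^2}{P_{k+1}}\le\frac{\|w^k-w^*\|^2}{P_k}-\frac{\delta r_k^2}{P}.$$

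Thus $\|w^k-w^*\|$ converges, $(w^k)$ is bounded, and $r_k\to0$.

We finish with Opial's argument. By Theorem 1(ii), $\bar w^k-w^k\to0$ and $m^k\to0$. Let $w$ be a weak cluster point of $(w^k)$, and let $m'\in M(w')$. Passing to the limit along a subsequence in $\langle m^k-m',\bar w^k-w'\rangle\ge0$ gives $\langle -m',w-w'\rangle\ge0$. By maximality, $w\in\Omega$.

If $w_1,w_2$ are two weak cluster points, then $\|w^k-w_1\|^2-\|w^k-w_2\|^2$ converges, and hence so does $\langle w^k,w_1-w_2\rangle$. Comparing its limits along the two subsequences gives $\|w_1-w_2\|^2=0$. ∎

### Theorem 3

*Assume (H) and (E). Then there are $w^\infty\in\Omega$, $q\in(0,1)$ and $C>0$ such that*

$$d(w^{k+1})\le q\,d(w^k)\ \text{ for all large }k,\qquad \|w^k-w^\infty\|\le Cq^k\ \text{ for all }k.$$

*In particular, if (H) holds and $M^{-1}$ is Lipschitz continuous at zero, then $\|w^{k+1}-w^\infty\|\le q\|w^k-w^\infty\|$ for all large $k$.*

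**Proof.** Write $d_k=d(w^k)$. Taking the infimum over $w^*\in\Omega$ in (2.2) gives

$$d_{k+1}^2\le(1+\eta_k^2/\delta)(d_k^2-\delta r_k^2).\tag{2.4}$$

In particular, $r_k\le d_k/\sqrt\delta$. Since $(w^k)$ is bounded, there is $R>0$ with $d(\bar w^k)\le d_k+2r_k\le R$ for all $k$. By (E) and Theorem 1(ii),

$$d_k\le2r_k+a_R\|m^k\|\le c\,r_k,\qquad c=2+4a_R/\alpha .$$

Substituting in (2.4),

$$d_{k+1}^2\le(1+\eta_k^2/\delta)(1-\delta/c^2)\,d_k^2 .$$

As $\eta_k\to0$, this proves the first inequality. Next,

$$\|w^{k+1}-w^k\|\le3r_k\le3d_k/\sqrt\delta=O(q^k).$$

Summing the tails shows that $w^k$ converges in norm at the stated rate. The limit lies in $\Omega$ by Theorem 2. In the last assertion, (E) holds and $\Omega=\{w^\infty\}$. ∎

We now show that the hypothesis of [1] cannot replace (E).

### Theorem 4

*Let $X=Z=\mathbb R$, $A=1$, and*

$$f(t)=g(t)=\tfrac12t^2+\tfrac34|t|^{4/3}.$$

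*Then $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are single-valued and $1$-Lipschitz on all of $\mathbb R$, and $\Omega=\{0\}$. Let $0<\alpha\le\lambda_k\le\beta$, and run Algorithm 1 with exact steps from $(0,0,y_0)$, where $y_0>0$ is sufficiently small. Then*

$$\|w^k\|\ge(y_0^{-2}+96\beta k)^{-1/2}\quad\text{for all }k.$$

*So the sequence does not converge to a solution at a linear rate.*

**Proof.** The derivative $f'(t)=t+t^{1/3}$ is an odd increasing bijection with $|f'(t)-f'(s)|\ge|t-s|$. This gives the Lipschitz property. The system (S) reads $x=z$ and $-f'(x)=y=f'(z)$, so $\Omega=\{0\}$.

We write the iteration index as a subscript. By oddness $x_k=-z_k$ for all $k$, and the algorithm becomes

$$z_{k+1}+\lambda_kf'(z_{k+1})=(1-2\lambda_k^2)z_k+\lambda_ky_k,\qquad y_{k+1}=y_k-2\lambda_kz_{k+1}.\tag{2.5}$$

Let $\kappa=\alpha/(1+2\beta^2)$, so that $\beta\kappa\le\frac12$, and suppose $16y_0^2\le\kappa$. We show by induction that

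$$0<y_k\le y_0,\qquad 0\le z_k\le\kappa y_k .$$

This holds for $k=0$. If it holds for $k$, then $|(1-2\lambda_k^2)z_k|\le\lambda_ky_k$. The right side of the first equation in (2.5) therefore lies in $[0,2\lambda_ky_k]$. It follows that $0\le z_{k+1}\le8y_k^3$, and so

$$y_k\ge y_{k+1}\ge y_k(1-16\beta y_k^2)\ge y_k/2.\tag{2.6}$$

Also $z_{k+1}\le\kappa y_k/2\le\kappa y_{k+1}$, which completes the induction.

By convexity, $(1-\theta)^{-2}\le1+6\theta$ on $[0,\frac12]$. Hence (2.6) gives $y_{k+1}^{-2}\le y_k^{-2}+96\beta$, and the bound follows. ∎

The inverses in this example are Lipschitz everywhere. So it makes no difference whether the hypothesis of [1] is imposed on $f$ and $g$ or on the objectives of the sub-problems. For an infinite dimensional example, take $X=Z=\mathbb R\times\ell^2$ and $A=I$, add $\frac12\|\cdot\|^2$ on the second factor to $f$ and $g$, and start at zero in that factor.

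A hypothesis on $f$ and $g$ separately does suffice, once it is changed as follows. It is a pointwise form of the familiar assumption that $f$ is strongly convex and $g$ is smooth [14].

### Theorem 5

*Let $(x^*,z^*,y^*)\in\Omega$. Suppose that $(\partial f)^{-1}$ is Lipschitz continuous at $-A^*y^*$ and that $\partial g$ is Lipschitz continuous at $z^*$. Then $M^{-1}$ is Lipschitz continuous at zero. Hence, under (H), Algorithm 1 converges linearly to $(x^*,z^*,y^*)$.*

**Proof.** We first prove a form of the growth inequality of Aragón Artacho and Geoffroy [15]. Let $\varphi$ be closed, proper and convex, and let $(\partial\varphi)^{-1}$ be Lipschitz continuous at $s^*$, with value $t^*$ and constants $a,\tau$. We claim that

$$\langle s-s^*,t-t^*\rangle\ge\frac{\|t-t^*\|}{4a}\min(\|t-t^*\|,a\tau)\qquad\text{for } s\in\partial\varphi(t).\tag{2.7}$$

After translating and subtracting an affine function, we may assume $s^*=t^*=0$ and $\varphi\ge\varphi(0)=0$. For $\|t\|\le a\tau$, use the proximal map to write $t=t'+as'$ with $s'\in\partial\varphi(t')$. Since $\langle s',t'\rangle\ge0$, we have $\|s'\|\le\|t\|/a\le\tau$. Thus $\|t'\|\le a\|s'\|$, so $\|t\|\le2a\|s'\|$ and

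$$\varphi(t)\ge\varphi(t')+a\|s'\|^2\ge\|t\|^2/(4a).$$

By convexity along rays, $\varphi(t)\ge\tau\|t\|/4$ for $\|t\|\ge a\tau$. As $\langle s,t\rangle\ge\varphi(t)$, this proves (2.7).

Now let $m=(m_1,m_2,m_3)\in M(x,z,y)$. Then

$$\xi=m_1-A^*y\in\partial f(x),\qquad \zeta=m_2+y\in\partial g(z),\qquad z=Ax+m_3,$$

and consequently

$$\langle\xi+A^*y^*,x-x^*\rangle+\langle z-z^*,\zeta-y^*\rangle=\langle m_1+A^*m_2,x-x^*\rangle+\langle m_3,\zeta-y^*\rangle .$$

Put $N=\max(\|x-x^*\|,\|\zeta-y^*\|)$ and $K=2+\|A\|$. The right side is at most $KN\|m\|$. On the left, apply (2.7) to $f$ and to the conjugate $g^*$, with common constants $a,\tau$. This gives

$$\min(N,a\tau)\le4aK\|m\|.$$

So $N\le4aK\|m\|$ whenever $\|m\|\le\tau/(5K)$. Finally, $\|z-z^*\|\le\|A\|N+\|m\|$ and $\|y-y^*\|\le N+\|m\|$. This is the required Lipschitz estimate, and the case $m=0$ gives uniqueness. ∎

**Remark 1 (necessity of (E)).** Take exact steps with a constant $\lambda$, and assume (H) with $\sigma_k=0$. Then (E) holds if and only if, for each $R>0$, there is $q<1$ such that $d(w^1)\le q\,d(w^0)$ whenever $d(w^0)\le R$. See [16] for an analogous local statement about a related method.

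If (E) holds, the proof of Theorem 3 gives such a $q$, because $\eta_k=0$ and $d_k\le d_0$.

Conversely, let $m=(m_u,m_y)\in M(w^0)$ with $d(w^0)\le R$. Then

$$u^0=\operatorname{prox}_{\lambda h}(u^0-\lambda B^*y^0+\lambda m_u),\qquad u^1=\operatorname{prox}_{\lambda h}(u^0-\lambda B^*y^0+\lambda^2B^*m_y).$$

Hence $\|u^1-u^0\|\le2\lambda\|m\|$ and $\|y^1-y^0\|=\lambda\|B(u^1-u^0)-m_y\|\le3\lambda\|m\|$. Therefore

$$(1-q)\,d(w^0)\le\|w^1-w^0\|\le5\lambda\|m\|,$$

which is (E).

**Remark 2 (the tolerance must be restricted).** Under rule (a), the step range of [4] does not permit every fixed tolerance below $1$. Take $X=Z=\mathbb R$, $A=0$, $f(x)=x^2/2$ and $g=0$, so that $M$ is a linear isometry. Let $\lambda_k=1/2$ and $\sigma_k=13/15$. From $w^0=(0,-2,7)$, the choice $\tilde x^0=0$, $\tilde z^0=28$ passes the test and gives $w^1=-w^0$. By symmetry the iterates can cycle forever.
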